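# Fast algorithms for the unifying location model on tree graphs based on threshold properties

Claude

*Autonomous unpublished manuscript*

**Abstract**

Tamir proved that eight common cost functions of a subtree of a tree are submodular, so that their sum can be minimized by the ellipsoid method. We establish a stronger property of these functions and use it to avoid general submodular minimization. For a tree with $n$ nodes and $p$ customers, the sum of all eight is minimized over all subtrees in $O(np+n\log^6 n)$ time. When transportation costs are given by oracles and $p\ge\log^6 n$, this is optimal for deterministic algorithms. When the customers are the nodes and their costs are linear, the time is $O(n\log^6 n)$. With an additional $k$-centrum term and $p=n$, it is $O(n^2\log^2 n)$. Over an arbitrary intersecting family, given by a list of implications, the model reduces after preprocessing to maximum flow with polylogarithmic overhead, and it contains the minimum cut problem.

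## Introduction

Many location problems concern a facility that is too large to be treated as a point, such as a pipeline or a communication backbone. On a tree network such a facility is a subtree $X$, and each customer travels to its nearest node in $X$. Tamir [14] brought a range of these problems into one model. Its objective is a sum of terms of the following kinds:

(1) the total weight of the nodes of $X$;

(2) the largest weight of a node of $X$;

(3) the total length of the edges of $X$;

(4) the largest length of an edge of $X$;

(5) the total weight of the edges leaving $X$;

(6) the diameter of $X$;

(7) the sum of the customers' costs, each an arbitrary function of the distance to $X$ (the median objective);

(8) the largest of the customers' costs, each nondecreasing in the distance to $X$ (the center objective).

He proved that all eight are submodular on every intersecting family of subtrees. Strongly polynomial solvability then follows from the ellipsoid method [6]. Puerto and Tamir [12] extended this approach to the convex ordered median objective, which is a nonnegative combination of terms of one further kind:

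(9) the sum of the $k$ largest customer costs, each nondecreasing in the distance to $X$ (the $k$-centrum objective).

Fast algorithms are known for particular combinations. Kim, Lowe, Tamir and Ward [8] minimize (3) plus (7) by dynamic programming, and Spoerhase [13] solves the covering case of that problem in $O(n\log n)$ time. Tamir, Puerto and Pérez-Brito [15] combine (7) and (8) for a continuous subtree of prescribed length. For (3) plus (9), with a weighted customer at every node, the best bound known to us is cubic in $n$ (see [11, 12]). For the model as a whole we know of no better bound than the one supplied by general submodular minimization. The recent randomized algorithm of Ene and Nguyen [3] for that task uses $O(n^2\log n)$ function evaluations and $n^3\log^{O(1)}n$ further operations.

We obtain the following results for a tree with $n$ nodes and $p$ customers.

(A) Over the family of all subtrees, the sum of (1)–(8) is minimized deterministically in $O(np+n\log^6 n)$ time. The term $np$ is unavoidable for deterministic algorithms when the costs are given by oracles.

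(B) If, moreover, the customers are the nodes and their costs are proportional to distance, the time is $O(n\log^6 n)$.

(C) Any fixed number of terms (9) can be added at the price of polylogarithmic factors in (A). With one such term and $p=n$, the time is $O(n^2\log^2 n)$.

(D) Every intersecting family can be described by forbidden elements and implications. If there are $m$ implications, the sum of (1)–(8) is minimized by $O(np)$ preprocessing and maximum flow computations of total size $O((n+m)\log^2 n)$. Conversely, this problem contains the minimum cut problem.

The main idea is to write each nonmodular term as a minimum over one scalar threshold, in such a way that submodularity holds jointly in the subtree and the threshold. For (2), (4), (8) and (9) this rests on the familiar formula for the sum of the $k$ largest numbers [9, 11]. The diameter is harder, since it depends on a center as well as a radius. Theorem 2.4 gives a formula for it with a single threshold, which we have not seen elsewhere.

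Joint submodularity makes the optimal subtrees nested, by the monotonicity principle of Topkis [17]. We exploit this by a divide and conquer scheme of the kind used for parametric cuts [5, 7], applied to one threshold after another as in the search of multidimensional monotone arrays [1].

## 1. The formal model

Let $T=(V,E)$ be a tree with $n\ge2$ nodes and positive edge lengths, which induce a distance $d$. Subtrees are nonempty and are identified with their node sets. The customers are subtrees $S^1,\dots,S^p$. We write $x^+=\max\{x,0\}$ and $\ell=\log_2(n+p)$. The objective is

$$f(X)=M(X)+D(X)+\sum_{j=1}^{q}g_j(X)+\sum_{j=1}^{c}h_j(X). \tag{1.1}$$

Each term has its own data, as follows.

- $M$ is a sum of terms (1), (3), (5) and (7). Its node and edge weights have arbitrary signs. Its median part is $\sum_i\varphi_i(d(X,S^i))$, with arbitrary real functions $\varphi_i$.
- $D(X)=\max_{x,y\in X}d'(x,y)$, where the distance $d'$ is induced by nonnegative edge weights. These may differ from the lengths.
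- Each $g_j$ is a *bottleneck term* of one of two types. A *server bottleneck* is the maximum of a constant and of given weights of the nodes and edges of $X$. This covers (2) and (4). A *center term* is $\max_i\varphi_i(d(X,S^i))$, with nondecreasing $\varphi_i$.
- Each $h_j$ is a *$k$-centrum term*, the sum of the $k$ largest of the numbers $\varphi_i(d(X,S^i))$, with $1\le k\le p$ and nondecreasing $\varphi_i$.

Thus the sum of (1)–(8) has $q=3$ and $c=0$. A convex ordered median with weights $\lambda_1\ge\dots\ge\lambda_p\ge0$ contributes one $k$-centrum term for each distinct positive weight. We speak of the *linear case* if every customer is a node and every cost function has the form $\varphi_i(x)=\omega_ix$. An arithmetic operation, a comparison, or an evaluation of some $\varphi_i$ takes unit time.

A family $\mathscr F$ of subtrees is *intersecting* if it contains the union and the intersection of any two members that meet. Given such a nonempty family, the problem is

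$$\min\{f(X)\mid X\in\mathscr F\}. \tag{1.2}$$

To discuss running times we must say how $\mathscr F$ is given. Call nodes and edges *elements*. An *implication* $z\Rightarrow z'$ requires a subtree containing the element $z$ to contain $z'$. The following is a version of the usual representation of a lattice family by a preorder [6].

**Proposition 1.1.** *A family of subtrees is intersecting if and only if it consists of all subtrees that avoid some set of forbidden elements and obey some set of implications.*

**Proof.** Both kinds of condition are preserved by the union and intersection of subtrees that meet.

Conversely, let $\mathscr F$ be intersecting. Forbid the elements lying in no member. For any other element $z$, the intersection $S(z)$ of all members containing $z$ is a member. Let $z$ imply every element of $S(z)$. All members satisfy these conditions. A subtree $X$ satisfying them is the union of the $S(z)$ over its edges $z$, or equals $S(v)$ if $X=\{v\}$. Taking the edges in an order that keeps them connected shows that $X\in\mathscr F$. □

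We assume that $\mathscr F$ is given in this form, with $m$ implications, and we put $N=(q+1)n+m$. The family of all subtrees has $m=0$.

## 2. Threshold properties on trees

### 2.1. *Rooted subtrees*

For adjacent nodes $u,v$, let $T(u,v)$ be the component of $T-uv$ containing $v$, and let $I(u,v)=\{i\mid S^i\subseteq T(u,v)\}$. Suppose that a subtree $X$ contains $u$ but not $v$. Adding $v$ to $X$ changes the distance of a customer $i\in I(u,v)$ from $d(u,S^i)$ to $d(v,S^i)$, and changes no other customer's distance. Hence

$$\Delta(u,v)=M(X\cup\{v\})-M(X)$$

depends only on $(u,v)$. For a center term define

$$\rho(u,v)=\max\{\varphi_i(d(u,S^i))\mid i\in I(u,v)\},$$

where an empty maximum is $-\infty$.

**Lemma 2.1.** *All values $M(\{v\})$, $\Delta(u,v)$ and $\rho(u,v)$ can be computed in time $P$, where $P=O((q+1)np)$ in general and $P=O((q+1)(n+p)\ell^2)$ in the linear case.*

**Proof.** One traversal per customer gives all distances $d(v,S^i)$. Since $i\in I(u,v)$ exactly when $d(v,S^i)<d(u,S^i)$, the first bound follows.

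In the linear case the median part of $\Delta(u,v)$ is $-d(u,v)\sum_{i\in I(u,v)}\omega_i$. Also $M(\{v\})=M(\{u\})+\Delta(u,v)-\Delta(v,u)$. These values take $O(n+p)$ time in all.

For $\rho$, first make all degrees at most three, by replacing each node with a path of copies joined by edges of length zero. Place each customer $i$ at a copy $v_i$ of its node. Some edge $aa'$ splits the tree into parts $A\ni a$ and $A'\ni a'$, each with at most three quarters of the nodes. Form the upper envelope of the lines $x\mapsto\omega_i(x+d(a,v_i))$ with $v_i\in A'$. For each $u\in A$, use its value at $d(u,a)$ to update $\rho(u,v)$, where $v$ follows $u$ on the path to $a'$. Do the same with the parts exchanged, and recurse on both parts. A customer is accounted for at $u$ when its node is separated from $u$. There are $O(\log n)$ levels, each taking $O((n+p)\ell)$ time per center term. □

Choose a node $r$ of $C=V$ whose removal leaves components of size at most $|C|/2$, and repeat in each component. This centroid decomposition produces pairs $(C,r)$ on $O(\log n)$ levels, and the sets $C$ on one level are disjoint. Every subtree $X$ satisfies $r\in X\subseteq C$ for one of the pairs. It therefore suffices to minimize $f$ over each lattice

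$$\mathscr L=\{X\in\mathscr F\mid r\in X\subseteq C\}.$$

Fix $(C,r)$, root $C$ at $r$, and let $\pi(v)$ be the parent of $v$. A member of $\mathscr L$ contains the edge $\pi(v)v$ exactly when it contains $v$, so we identify the two. An element that implies an element outside $C$ is now treated as forbidden. Then $\mathscr L$ consists of the subsets of $C$ that contain $r$, avoid the forbidden nodes, and are closed under the implications and the arcs $v\to\pi(v)$. Two graph searches find its least and greatest members, or show that it is empty.

On $\mathscr L$ we have $M(X)=w(X)=\sum_{v\in X}w_v$, where $w_r=M(\{r\})$ and $w_v=\Delta(\pi(v),v)$ for $v\ne r$. A server bottleneck and a center term take the respective forms

$$g(X)=\max\bigl(\{a_0\}\cup\{a_v\mid v\in X\}\bigr), \tag{2.1}$$

$$g(X)=\max\bigl(\{a_0\}\cup\{a_v\mid v\in C\setminus X\}\bigr). \tag{2.2}$$

The first is clear. For the second, put $a_v=\rho(\pi(v),v)$, and let $a_0$ be the maximum of all $\varphi_i(0)$ and all $\rho(u,v)$ with $u\in C$, $v\notin C$. Each number in (2.2) is at most the center cost of $X$, since the $\varphi_i$ are nondecreasing. Conversely, a customer either meets $X$ and pays $\varphi_i(0)$, or belongs to some $I(u,v)$ with $u\in X$, $v\notin X$, and pays at most $\rho(u,v)$. In both forms we may raise every $a_v$ to at least $a_0$.

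### 2.2. *Bottleneck and $k$-centrum functions*

Let $g$ be defined on a finite lattice of sets, and let $\Theta$ be a totally ordered set. A real function $G(X,t)$ is a *threshold representation* of $g$ if $g(X)=\min_{t\in\Theta}G(X,t)$ and

$$G(X\cap Y,s)+G(X\cup Y,t)\le G(X,s)+G(Y,t)\qquad\text{whenever } s\le t. \tag{2.3}$$

Taking $s=t$ shows that each $G(\cdot,t)$ is submodular. Taking optimal thresholds for $X$ and $Y$, with the sets named so that $s\le t$, shows that $g$ is submodular. Recall that the minimizers of a submodular function are closed under union, so there is a largest one. The next lemma is a form of Topkis' principle [17].

**Lemma 2.2.** *Let $F=F_0+g$, where $F_0$ is submodular and $G$ is a threshold representation of $g$. Let $X^*$ be the largest minimizer of $F$, and let $Y_t$ be the largest minimizer of $\Phi_t=F_0+G(\cdot,t)$. Then $Y_s\subseteq Y_t$ for $s\le t$. Moreover, $Y_t=X^*$ whenever $G(X^*,t)=g(X^*)$.*

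**Proof.** For $s\le t$ we have

$$\Phi_s(Y_s\cap Y_t)+\Phi_t(Y_s\cup Y_t)\le\Phi_s(Y_s)+\Phi_t(Y_t).$$

Since $Y_s$ minimizes $\Phi_s$, the set $Y_s\cup Y_t$ minimizes $\Phi_t$ and hence equals $Y_t$.

If $G(X^*,t)=g(X^*)$, then $\Phi_t\ge F$ with equality at $X^*$. So $X^*$ minimizes $\Phi_t$, and every minimizer of $\Phi_t$ minimizes $F$. □

**Proposition 2.3.** *Every bottleneck term and every $k$-centrum term has a threshold representation on $\mathscr L$ of the form*

$$G(X,t)=G(\{r\},t)+\sum_{v\in X\setminus\{r\}}\gamma_v(t). \tag{2.4}$$

*For a bottleneck term, $|\Theta|\le|C|+1$ and each $\gamma_v(t)$ takes $O(1)$ time to compute. For a $k$-centrum term, $|\Theta|\le p|C|$ and each $\gamma_v(t)$ takes $O(p)$ time, given the distances $d(v,S^i)$.*

**Proof.** For a function (2.4), the right side of (2.3) minus the left side is $\sum_{v\in X\setminus Y}(\gamma_v(s)-\gamma_v(t))$. It is therefore enough that all $\gamma_v$ be nonincreasing. If they are all nondecreasing, we reverse the order of $\Theta$.

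For (2.1) and (2.2), let $\Theta$ consist of $a_0$ and the $a_v$, and use

$$t+\sum_{v\in X}(a_v-t)^+\qquad\text{and}\qquad t+\sum_{v\in C\setminus X}(a_v-t)^+,$$

respectively. Each is at least $g(X)$, with equality at $t=g(X)$. The coefficients are $\gamma_v(t)=(a_v-t)^+$ in the first case and $\gamma_v(t)=-(a_v-t)^+$ in the second.

For a $k$-centrum term, let $\Theta$ consist of the values $\varphi_i(d(v,S^i))$ with $v\in C$. As in [9], use

$$G(X,t)=kt+\sum_i\bigl(\varphi_i(d(X,S^i))-t\bigr)^+.$$

This is at least the sum of any $k$ costs, and it equals the sum of the $k$ largest when $t$ is the $k$th largest. By the first paragraph of Section 2.1 it has the form (2.4), with

$$\gamma_v(t)=-\sum_{i\in I(\pi(v),v)}\Bigl[\bigl(\varphi_i(d(\pi(v),S^i))-t\bigr)^+-\bigl(\varphi_i(d(v,S^i))-t\bigr)^+\Bigr].$$

For $x\ge y$ the function $(x-t)^+-(y-t)^+$ is nonincreasing in $t$. Hence $\gamma_v$ is nondecreasing. □

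### 2.3. *The diameter function*

Regard each edge as an interval whose length is its $d'$-weight. Put $\delta(x)=d'(r,x)$, and let $x\wedge y$ be the lowest common ancestor of $x$ and $y$. For $b\ge0$, let $A_b(x)$ be the initial segment of the path from $r$ to $x$ that has length

$$\kappa_b(x)=\tfrac12(\delta(x)-b)^+.$$

For any node set $X$ with $r\in X\subseteq C$, connected or not, define

$$G_D(X,b)=2b+2\,\operatorname{length}\Bigl(\bigcup_{x\in X}A_b(x)\Bigr),\qquad B(X)=D(X)-\max_{x\in X}\delta(x).$$

**Theorem 2.4.** *On the lattice of all subsets of $C$ containing $r$, the function $G_D$ is a threshold representation of $D$ with $\Theta=[0,\infty)$. The threshold $B(X)$ is optimal for $X$.*

**Proof.** For $x,y\in X$, the segments $A_b(x)$ and $A_b(y)$ overlap in length at most $\delta(x\wedge y)$. Therefore

$$G_D(X,b)\ge2b+(\delta(x)-b)+(\delta(y)-b)-2\delta(x\wedge y)=d'(x,y),$$

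and so $G_D(X,b)\ge D(X)$.

Now let $x\in X$ maximize $\delta$, and take $b=B(X)$. Since $r\in X$, we have $0\le b\le\delta(x)$. For each $y\in X$,

$$\delta(y)-2\delta(x\wedge y)=d'(x,y)-\delta(x)\le b.$$

Thus $\kappa_b(y)\le\delta(x\wedge y)$. As also $\kappa_b(y)\le\kappa_b(x)$, we obtain $A_b(y)\subseteq A_b(x)$. Hence $G_D(X,b)=2b+\delta(x)-b=D(X)$.

It remains to prove (2.3). For any nodes $x,y$ and any $b\ge0$, the intersection $A_b(x)\cap A_b(y)$ is an initial segment of $A_b(x)$, of length $\min\{\kappa_b(x),\kappa_b(y),\delta(x\wedge y)\}$. Consequently, for $r\in Z$,

$$G_D(Z\cup\{x\},b)-G_D(Z,b)=2\min_{y\in Z}\max\bigl\{(\kappa_b(x)-\kappa_b(y))^+,\ \kappa_b(x)-\delta(x\wedge y)\bigr\}.$$

Both expressions in the braces are nonincreasing in $b$. Indeed, the first is zero if $\delta(x)\le\delta(y)$, and otherwise it is half of $(\delta(x)-b)^+-(\delta(y)-b)^+$. The increment is therefore nonincreasing in both $Z$ and $b$.

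Add the nodes of $X\setminus Y$ one at a time, in the same order, to $Y$ at threshold $t$ and to $X\cap Y$ at threshold $s\le t$. Comparing increments gives

$$G_D(X\cup Y,t)-G_D(Y,t)\le G_D(X,s)-G_D(X\cap Y,s).\qquad\square$$

We also need a standard fact. If $x,y$ is a *diametral pair* of a node set $L$, that is, $x,y\in L$ and $d'(x,y)=D(L)$, then

$$d'(z,v)\le\max\{d'(z,x),d'(z,y)\}\qquad\text{for all } v\in L,\ z\in C. \tag{2.5}$$

This follows from the four-point inequality for trees,

$$d'(z,v)+d'(x,y)\le\max\{d'(z,x)+d'(v,y),\ d'(z,y)+d'(v,x)\},$$

because $d'(v,x)$ and $d'(v,y)$ are at most $d'(x,y)$.

## 3. Solving the location model

For $L\subseteq U$ in $\mathscr L$, let $[L,U]=\{X\in\mathscr L\mid L\subseteq X\subseteq U\}$. The nodes of $U\setminus L$ are *free*. The *size* $\sigma$ of the interval is $(q+1)|U\setminus L|$ plus the number of implications leaving free nodes.

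A *subproblem* asks for the largest minimizer over $[L,U]$ of $w+D$ plus some of the terms $g_j,h_j$, for given weights $w_v$ on the free nodes. A set $X$ is reported as $X\setminus L$, and the constant $w(L)$ is ignored.

We must solve a subproblem without scanning $L$ or $C\setminus U$. We therefore pass it a *record*. This holds the list of free nodes and a diametral pair of $L$. For the terms present in the subproblem it also holds:

- the value $g(L)$ for each server bottleneck;
- the value $g(U)$ for each center term;
- the $p$ customer costs at $L$ for each $k$-centrum term.

Suppose that a chain from $L$ to $U$ is given by its successive differences. Inserting the free nodes in that order updates $w$, the terms (2.1), and the customer costs. It also updates the diametral pair: by (2.5), after inserting $z$ we keep the farthest of the pairs $(x,y),(x,z),(y,z)$. A reverse pass updates the terms (2.2), and linear-time selection evaluates the $k$-centrum terms. Ancestor and distance queries take $O(\log n)$ time after $O(|C|\log n)$ preprocessing.

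Thus we can evaluate the objective on the whole chain, or form the records of $[L,Y]$ and $[Y,U]$ for a given $Y$, in time

$$O(\sigma\log n),\quad\text{plus } O(p|U\setminus L|)\text{ for each $k$-centrum term present.} \tag{3.1}$$

### 3.1. *Searching for a threshold*

Write the objective of a subproblem as $F=F_0+g$, where $g$ is the diameter, a bottleneck term or a $k$-centrum term. By Section 2, $F_0$ is submodular. To each interval we attach a threshold representation $G$ of $g$ and a finite multiset of *candidates*.

For bottleneck and $k$-centrum terms, we use the representation and the set $\Theta$ of Proposition 2.3 on every interval. The set $\Theta$ is sorted in advance. Let $\tau(X)$ be a fixed optimal threshold for $X$.

For the diameter, let $x,y$ be the recorded pair, and let $K$ be the closure of $(U\setminus L)\cup\{r,x,y\}$ under lowest common ancestors. Then $K\subseteq U$ and $|K|\le2(|U\setminus L|+3)$. By (2.5), every $X\in[L,U]$ has the same diameter and the same maximum of $\delta$ as $X\cap K$. By Theorem 2.4,

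$$G(X,b)=G_D(X\cap K,b)$$

is therefore a threshold representation of $D$ on $[L,U]$, with optimal threshold $\tau(X)=B(X)$.

The candidates for the diameter are the nonnegative members of the multiset

$$\{\delta(v)-2\delta(z)\mid (v,z)\in K\times K\}. \tag{3.2}$$

They include $B(X)$ for every $X\in[L,U]$. To see this, take a diametral pair $x',y'$ of $X\cap K$. By (2.5) with $z=r$, we may assume that $x'$ maximizes $\delta$. Then $B(X)=\delta(y')-2\delta(x'\wedge y')$.

We never list (3.2). After sorting the depths, the number of members below a given value is found by a linear scan with two pointers. A member of given rank in the sum of two $|K|$-element multisets can be selected in $O(|K|\log|K|)$ time [4]. So a median of the candidates in any range is found in $O(|K|\log n)$ time.

In the following procedure $J$ is a range of thresholds, initially unrestricted.

**Search$(L,U,J)$.**

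1. If $L=U$, or if no candidate lies in $J$, stop.
2. Let $t$ be a median of the candidates in $J$. Find the largest minimizer $Y$ of $F_0+G(\cdot,t)$ over $[L,U]$.
3. Call Search$(L,Y,\{s\in J\mid s<t\})$ and Search$(Y,U,\{s\in J\mid s>t\})$.

**Lemma 3.1.** *The initial sets $L,U$ and the sets $Y$ produced by Search form a chain. This chain contains the largest minimizer $X^*$ of $F$ over the initial interval. Calls at the same depth have disjoint sets of free nodes. The depth is $O(\log n)$ for the diameter and for bottleneck terms, and $O(\ell)$ for $k$-centrum terms.*

**Proof.** The chain and disjointness properties follow by induction from Step 3. The successive differences of the chain are the free sets of the terminal calls, in order.

Call an invocation *good* if $X^*\in[L,U]$ and $\tau(X^*)\in J$. The first invocation is good. In a good invocation with $L=U$, the set $X^*$ is already in the chain. In any other good invocation, $\tau(X^*)$ is a candidate in $J$, so Step 2 is executed. Since $X^*$ is also the largest minimizer over the current interval, Lemma 2.2 applies:

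- if $t=\tau(X^*)$, then $Y=X^*$;
- if $t>\tau(X^*)$, then $X^*\subseteq Y$ and the first recursive call is good;
- if $t<\tau(X^*)$, then $Y\subseteq X^*$ and the second is good.

The candidates of a recursive call form a submultiset of those of its parent. For the diameter this holds because the recorded pair of $Y$ is chosen from $\{x,y\}\cup(Y\setminus L)$, so the new sets $K$ are contained in the old one. The number of candidates in $J$ is therefore at least halved at each step. Initially it is at most $n^2$ for the diameter, $n+1$ for a bottleneck term, and $np$ for a $k$-centrum term. This bounds the depth, and following the good calls leads to $X^*$. □

After Search we obtain $X^*$ by evaluating $F$ along the chain and taking the largest member of minimum value.

For a bottleneck or $k$-centrum term, Step 2 is a subproblem with one term fewer and with weights $w_v+\gamma_v(t)$. It remains to carry out Step 2 for the diameter.

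### 3.2. *A fixed diameter threshold*

Fix an interval with $L\ne U$ and a threshold $b$, and write $\kappa=\kappa_b$. Let $R$ be the tree on $K$ in which the parent of a node is its nearest proper ancestor in $K$. Edge lengths in $R$ are differences of $\delta$. Since $K$ is closed under lowest common ancestors, distinct edges of $R$ represent edge-disjoint paths. Hence $G_D(X\cap K,b)$ can be measured in $R$. We build $K$ and $R$ in $O(|K|\log n)$ time, by sorting in preorder and taking common ancestors of consecutive nodes.

**Lemma 3.2.** *If $m=0$, the largest minimizer of $w(X)+G_D(X\cap K,b)$ over $[L,U]$ can be found in $O(|U\setminus L|\log n)$ time.*

**Proof.** Since $m=0$, the sets $X\cap K$ are exactly the subtrees of $R$ that contain $K\cap L$. Give each node of $K\cap L$ the weight $-1-2\operatorname{length}(R)$. Every optimal subtree containing $r$ then contains all these nodes, since adding the missing ones would lower its cost. So we may minimize over all subtrees of $R$ containing $r$.

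We also subtract a symbolic infinitesimal from each weight. This makes the largest minimizer the unique one. Only additions, subtractions and comparisons will be applied to weights, so the perturbation costs a constant factor.

*The recurrence.* Let $v\ne r$ have parent $u$ in $R$, and let $R_v$ consist of $v$ and its descendants. Put

$$e_v(\eta)=2\bigl(\min\{\eta,\delta(v)\}-\delta(u)\bigr)^+.$$

If a subtree $Z$ of $R$ contains $r$ and $v$, the edge $uv$ contributes $e_v(\max\kappa(Z\cap R_v))$ to $G_D(Z,b)$. If $Z$ contains $r$ but not $v$, this edge contributes nothing.

A *branch* at $v$ is either the empty set or a subtree of $R_v$ containing $v$. The *profit* of a branch $Z$ is

$$-\sum_{z\in Z}\bigl(w_z+e_z(\max\kappa(Z\cap R_z))\bigr).$$

For $\eta<\delta(u)$, let $W_v(\eta)$ be the largest profit of a branch on which $\kappa\le\eta$. For $\eta\ge\delta(u)$, let it be the largest profit of any branch. This is a nonnegative, nondecreasing, right-continuous step function. Since $\delta(r)=0$, an optimal solution consists of $r$ and branches attaining $W_v(0)$ at its children.

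Put $Q_v(\eta)=-w_v+\sum_zW_z(\eta)$, summed over the children $z$ of $v$, and let $\eta_0=\max\{\kappa(v),\delta(u)\}$. We claim that

$$W_v(\eta)=\begin{cases}0,&\eta<\min\{\kappa(v),\delta(u)\},\\ Q_v(\eta)^+,&\kappa(v)\le\eta<\delta(u),\\ \max_{\xi\ge\eta_0}\bigl(Q_v(\xi)-e_v(\xi)\bigr)^+,&\eta\ge\delta(u).\end{cases} \tag{3.3}$$

In the first case only the empty branch is allowed. In the second, the edge $uv$ costs nothing and the children are subject to the same bound $\eta$.

For the third case, take a nonempty branch $Z$ and put $\xi=\max\{\eta_0,\max\kappa(Z)\}$. Then $e_v(\xi)=e_v(\max\kappa(Z))$, so the profit of $Z$ is at most $Q_v(\xi)-e_v(\xi)$. Conversely, given $\xi\ge\eta_0$, join $v$ to branches attaining the values $W_z(\xi)$. If $\xi<\delta(v)$, then $\kappa\le\xi$ on the resulting branch. Otherwise $e_v(\xi)$ is the maximum value of $e_v$. Either way the edge $uv$ costs at most $e_v(\xi)$. This proves (3.3).

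*The implementation.* Store $W_v$ as a collection of positive jumps with their positions, together with their total size. Several jumps may share a position. All jumps of a child $z$ lie at or to the right of $\min\{\kappa(z),\delta(v)\}$, which is at least $\kappa(v)$. Process the nodes from the leaves upward, as follows.

1. Merge the collections of the children.
2. Delete, from right to left, the jumps at positions at least $\delta(u)$. The running total gives $Q_v$ at these positions and at $\eta_0$. As $e_v$ is nondecreasing, the maximum in (3.3) is attained at one of these points. Record such a point $\xi_v$.
3. If $\kappa(v)\ge\delta(u)$, no jump remains. Otherwise, if $w_v<0$, insert a jump of size $-w_v$ at $\kappa(v)$. If instead $w_v>0$, remove total size $w_v$ from the leftmost jumps, or remove them all if their total is smaller. The collection now represents $W_v$ to the left of $\delta(u)$.
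4. If necessary, insert a jump at $\delta(u)$ that raises the total to $W_v(\delta(u))$. Record the leftmost position $\theta_v$, with $\theta_v=\infty$ if there is no jump.

Each node creates at most two jumps and partially reduces at most one. Each jump is deleted at most once. Keep every collection in two mergeable heaps [16], one for each end. A jump deleted from one heap is marked, and is discarded from the other when it reaches the top. There are $O(|K|)$ heap operations, each taking $O(\log n)$ time.

To recover the solution, send $\eta=0$ to the children of $r$. A node $v$ receiving $\eta<\theta_v$ takes the empty branch. Otherwise it is included, and it sends its children $\eta$ if $\eta<\delta(u)$, and $\xi_v$ if not. By the proof of (3.3), the resulting branches are optimal. □

With implications we use a network instead. It can also absorb all the bottleneck terms.

**Lemma 3.3.** *For arbitrary $m$ and $q$, the largest minimizer of*

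$$w(X)+\sum_{j=1}^qg_j(X)+G_D(X\cap K,b)$$

*over $[L,U]$ can be found in $O(\sigma\log n)$ time plus one maximum flow computation in a network with $O(\sigma)$ nodes and arcs.*

**Proof.** A node set in a digraph is *closed* if no arc leaves it. Picard [10] showed that, given node weights, the closed sets of minimum weight are the source sides of the minimum cuts in a network of proportional size. The largest one is read from the residual graph of a maximum flow.

Start with the free nodes and their weights $w_v$. Include the implications and the arcs $v\to\pi(v)$ that have both ends free. Since $L,U\in\mathscr L$, the closed sets are exactly the sets $X\setminus L$ with $X\in[L,U]$. We now add auxiliary nodes for each remaining term.

For a term (2.1), put $\beta_0=g(L)$, and let $\beta_1<\dots<\beta_s$ be the distinct values $a_v>\beta_0$ at free nodes. Add nodes $z_1,\dots,z_s$, giving $z_j$ the weight $\beta_j-\beta_{j-1}$. Add the arcs $z_j\to z_{j-1}$ for $j>1$, and $v\to z_j$ whenever $a_v=\beta_j$. For a given $X$, the cheapest closed choice of these nodes weighs $g(X)-\beta_0$.

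For a term (2.2), do the same with $\beta_0=g(U)$, but reverse the new arcs and negate the new weights. Omitting a node $v$ with $a_v=\beta_j$ then forces the omission of $z_1,\dots,z_j$. The cheapest closed choice weighs $g(X)-\beta_s$.

For the last term, cut the edges of $R$ at the far ends of the segments $A_b(v)$, $v\in K$. These ends are located by binary search on the current root path during a depth-first traversal. Add one node for each of the $O(|K|)$ pieces. Its weight is zero if the piece lies in $A_b(v)$ for some $v\in K\cap L$, and twice its length otherwise. Add an arc from each piece to the piece directly above it, if there is one. Add an arc from each free $v$ with $\kappa(v)>0$ to the last piece of $A_b(v)$. The cheapest closed choice weighs $G_D(X\cap K,b)-G_D(L\cap K,b)$.

Thus minimizing over the auxiliary nodes gives the required objective up to a constant. The free nodes in the largest optimal closed set give the largest minimizer. □

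### 3.3. *The complexity of the model*

Let $\mu(N)$ bound the time for a maximum flow computation in a network with $O(N)$ nodes and arcs. We assume that $\mu(N)\ge N\log N$ and that $\mu(N)/N$ is nondecreasing.

**Theorem 3.4.** *Let the number $c\ge0$ of $k$-centrum terms be fixed, and let $P$ be as in Lemma 2.1.*

(a) *If $q$ is fixed and $m=0$, problem (1.2) can be solved deterministically in time*

$$O\bigl(P+c\,np\,\ell^{c+1}+n\,\ell^{c}\log^{q+3}n\bigr).$$

(b) *For arbitrary $q$ and an arbitrary intersecting family given by $m$ implications, it can be solved in time*

$$O\bigl(P+c\,np\,\ell^{c+1}+\mu(N)\,\ell^{c}\log^2n\bigr).$$

**Proof.** Compute the values in Lemma 2.1. If $c>0$, also compute all distances $d(v,S^i)$.

For each pair $(C,r)$, form the data of Section 2.1, the sorted threshold sets, and the record of the interval between the least and greatest members of $\mathscr L$. Discard the pair if $\mathscr L$ is empty. On one level of the centroid decomposition this takes $O(N\log n+c\,np\,\ell)$ time. The initial intervals on one level have total size at most $N$, and at most $n$ free nodes in all.

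Apply Search to one term after another. Take the $k$-centrum terms first, then in case (a) the bottleneck terms, and the diameter last. Step 2 of each search calls the procedure for the next term. Step 2 of the diameter search uses Lemma 3.2 in case (a) and Lemma 3.3 in case (b). By Lemma 3.1 and induction on the number of terms, every subproblem returns its largest minimizer. The best of the answers for the pairs $(C,r)$ solves (1.2).

We measure time per unit of interval size. Calls with $L=U$ are charged to their parents. The innermost step costs $O(\log n)$ per unit in case (a), and $O(\mu(N)/N)$ per unit in case (b).

Suppose that Step 2 of a diameter or bottleneck search costs $\alpha\ge\log n$ per unit. Calls at one depth have disjoint free sets, so their sizes sum to at most the initial size. By (3.1) and Lemma 3.1, the whole search, including the evaluation of its chain, costs $O(\alpha\log n)$ per unit. A subproblem without $k$-centrum terms therefore costs $O(\log^{q+2}n)$ per unit in case (a), and $O((\mu(N)/N)\log n)$ in case (b).

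In the same way, each $k$-centrum search adds $O(p)$ work per free node and then multiplies the cost by $O(\ell)$. Together these searches multiply the preceding bounds by $O(\ell^c)$ and add $O(c\,p\,\ell^c)$ per free node. Summing over the $O(\log n)$ levels of the centroid decomposition proves both bounds. □

The running times in (A) and (B) are part (a) with $q=3$ and $c=0$. Statement (C) is the case $c\ge1$. The count of network sizes in (D) is contained in the proof of part (b).

Suppose that all weights and all values $\varphi_i(d(v,S^i))$ are integers of absolute value at most $\Gamma$. Then all thresholds are integers, and the pieces in Lemma 3.3 have half-integral lengths. The capacities can therefore be taken to be integers bounded by a polynomial in $N$, $p$ and $\Gamma$. With the deterministic almost-linear flow algorithm of [2], the last term in (b) becomes $N^{1+o(1)}\log^{O(1)}(Np\Gamma)$. With the near-linear algorithm in the recent preprint [18], it becomes $N\log^{O(1)}(Np\Gamma)$ in expectation.

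Finally, we show that the term $np$ and the use of minimum cuts are both inherent.

**Proposition 3.5.** *The following hold already for $f=M$.*

(a) *If the $\varphi_i$ are given by oracles, every deterministic algorithm needs $(n-1)p$ evaluations in the worst case. This remains true for the family of all subtrees and nondecreasing $\varphi_i$.*

(b) *The minimum $s$–$t$ cut problem in a digraph reduces in linear time to (1.2) on a star, with implications.*

**Proof.** (a) Take a path $v_0,\dots,v_{n-1}$ with unit lengths, and put all customers at $v_0$ with $\varphi_i(x)=\lfloor x\rfloor$. Give $v_j$ the weight $-pj$ and each edge the weight $2pn$. Single nodes cost zero and all other subtrees cost more, so the algorithm returns some $\{v_a\}$.

Suppose that, for some $i$ and some $j\ne a$, it never evaluates $\varphi_i$ in $[j,j+1)$. Lower $\varphi_i$ by $1/2$ on that interval. Monotonicity is preserved and the output is unchanged, but $\{v_j\}$ is now cheaper than $\{v_a\}$. Hence all $(n-1)p$ pairs $(i,j)$ require an evaluation.

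(b) Let $s$ be the center of the star. Its leaves are the other nodes of the digraph and one new node $z_{uv}$ for each arc $uv$. Forbid $t$, let every leaf imply $s$, and let both $u$ and $v$ imply $z_{uv}$. The weight of $z_{uv}$ is the capacity of $uv$. The weight of an original node is minus the total capacity entering it.

Given a source side $X$, the cheapest feasible subtree includes $z_{uv}$ exactly when $u\in X$ or $v\in X$. That charge is cancelled exactly when $v\in X$. The total is the capacity of the cut. □

## 4. Concluding remarks

Over the family of all subtrees, Theorem 3.4 determines the deterministic complexity of the eight-term model of [14] up to polylogarithmic factors, both for oracle costs and in the linear case. Over a general intersecting family, the work after preprocessing is that of maximum flow up to such factors. We make no claim that the exponents of the logarithms are best possible. The algorithms of [8, 13] remain faster on the special cases for which they were designed.

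Two extensions lie outside our results. The first is a convex ordered median with an unbounded number of distinct weights, since each distinct weight costs us a logarithmic factor. The second is the addition of the parity and clutter constraints discussed in [14], which destroy the lattice structure used in Lemma 2.2. Both remain polynomially solvable by general submodular methods [6, 12].
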